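# One Witness Point Can Control the Kernel-Guided Training of Nonparametric Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-guided training adds to the loss of an implicit generative model a term that compares model and data at a few witness points, in the hope that these points can steer the generator. It is not obvious that they can. A witness point only attracts samples where the model lacks mass and only repels them where it has too much. We prove that a single witness point of a fixed Gaussian kernel nevertheless controls the population gradient flow of a nonparametric generator.

Suppose that the data are compactly supported and that the initial model has a density with unbounded support. Noncompact data are allowed if the initial model has sufficiently heavier tails. Then, in every dimension, some schedule of witness positions makes the generator converge in probability to any prescribed map into the closed convex hull of the data. In dimension one the map must be nondecreasing. The model can therefore be guided to the data distribution, and also to any other distribution on that hull.

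The schedule depends on the data and on the initialization. If the loss also contains the maximum mean discrepancy, the weight of the witness term is allowed to grow without bound. We obtain no rate, and we show that any schedule can need an effort exponential in the squared frequency of the details to be learned.

## 1 Introduction

Implicit generative models are trained by descending a discrepancy between generated and real samples [10]. With the maximum mean discrepancy (MMD) [11, 9, 14] the loss is transparent, but it is not convex in the generator, and little is known about where training ends. Mehrjou, Jitkrittum, Muandet and Schölkopf [17] proposed to treat this as a control problem. They add a local discrepancy, measured at a few *witness points*, and use the positions of these points as a control signal. Their experiments suggest that witness points recover missed modes, and that one point can serve several modes. Their theory concerns local stability. This leaves open the question behind the method: where can witness points take a generator?

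**Previous work.** Witness points come from two-sample testing [7, 12]. Arbel et al. [2] studied the MMD flow of a nonparametric generator and obtained global convergence under conditions on the trajectory. Later work regularizes the witness function [6, 20], adapts the bandwidth [13], gives the particles weights [15], or uses nonsmooth kernels [3, 18]. We know of no convergence theorem for the loss of [17] that covers all compactly supported targets with a fixed Gaussian kernel.

The controllability of diffeomorphisms and transported measures has been studied in [1, 8, 19]. In those works the controller chooses the sign of each vector field. Here the sign is dictated by the current error, and every step descends a loss that the true distribution minimizes. Overcoming this restriction is the main difficulty.

Three of our tools are borrowed. Fast switching between controls is classical. Our final rearrangement, which contracts small cubes and moves them one at a time, follows arguments in [4, 8, 19]. Approximation by polynomials without low-order terms goes back to Lorentz [16].

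**Our contribution.** After fixing notation (Section 2), we show that one witness point can bring a nonparametric generator arbitrarily close to any map into the hull of the data, nondecreasing if $d=1$ (Theorem 1). This needs the density and tail conditions of Assumption 1, and a large witness weight when the MMD term is present. Iterating gives convergence (Theorem 2) and the tracking of prescribed training trajectories (Corollary 3).

The proof traps a very small amount of generated mass, the *scout*, far from the data and carries it around. Its presence or absence flips the sign of the witness function, which returns the choice of sign to the controller.

The same results limit the stability guarantees that guidance can have (Section 3.3). We illustrate them in Section 4. Complete proofs are in the Supplementary.

## 2 Background

Throughout, $k(x,y)=\exp(-|x-y|^2/2)$ on $\mathbb R^d$ with $d\ge1$. Any other fixed bandwidth reduces to this one by scaling. The data distribution $P$ is a Borel probability measure, and $K$ is the closed convex hull of its support. We write $B(y,r)$ for a closed ball.

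**Witness function.** The mean embedding of $P$ is $\mu_P(v)=\int k(x,v)\,dP(x)$. It tends to zero as $|v|\to\infty$. The witness function of a model $Q$ is $w=\mu_P-\mu_Q$, and $\mathrm{MMD}(P,Q)$ is the norm of $w$ in the reproducing kernel Hilbert space (RKHS) of $k$. With one witness point $v$, the loss of [17] is

$$\mathcal L=\alpha\,\mathrm{MMD}^2(P,Q)+\lambda\,w(v)^2,\qquad \alpha\in\{0,1\},\quad\lambda>0. \tag{1}$$

The case $\alpha=0$, in which only the witness term is used, is denoted $\lambda=\infty$ in [17].

**Nonparametric generator.** As in [2], every generated sample may move freely. We absorb the initial generator into the latent distribution $Q_0$. Thus $G_0=\mathrm{id}$, the model at time $t$ is $Q_t=(G_t)_\#Q_0$, and $w_t=\mu_P-\mu_{Q_t}$. Gradient descent on (1) in $L^2(Q_0)$ reads

$$\partial_tG_t(z)=2\alpha\,\nabla w_t(G_t(z))+2\lambda_t\,w_t(v_t)\,\nabla_xk(G_t(z),v_t). \tag{2}$$

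A *schedule* is a piecewise constant function $t\mapsto(v_t,\lambda_t)$ with finitely many jumps in each bounded interval. On such an interval the right side of (2) is bounded and Lipschitz in $G_t-\mathrm{id}$ for the supremum norm. Hence there is a unique solution, and each $G_t$ is a diffeomorphism at bounded distance from the identity.

## 3 Guided Training via a Single Witness Point

### 3.1 Initial Models and Target Generators

If $Q_0=P$, no schedule moves the generator, so controllability needs some condition on $Q_0$. Ours asks for rare outliers.

**Assumption 1.** $Q_0$ has a Lebesgue density, and there are points $y_i$ with $|y_i|\to\infty$ for which one of the following holds.

- (a) $P$ has compact support, and $y_i\in\operatorname{supp}Q_0$ for all $i$.
- (b) For every $R>0$, $\;Q_0(B(y_i,1))\big/\sup_{|v|\ge|y_i|-R}\mu_P(v)\to\infty$.

For compactly supported data, any initial generator satisfies the assumption once Gaussian noise of arbitrarily small variance is added to its output.

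For every $P$, the laws satisfying Assumption 1 are weakly dense. To see this, choose $|y_i|\to\infty$ with $\sup_{|v|\ge|y_i|-i}\mu_P(v)\le4^{-i}$. Then mix into any density a uniform mass $\varepsilon2^{-i}$ on each $B(y_i,1)$.

A *target generator* is a Borel map $T:\mathbb R^d\to K$. If $d=1$ we also require $T$ to be nondecreasing on a set of full $Q_0$-measure, since flows on the line preserve order. Convergence in probability is measured by

$$\Delta(G,T)=\int\min\{1,|G(z)-T(z)|\}\,dQ_0(z).$$

Since $Q_0$ has no atoms, every probability measure on $K$ equals $T_\#Q_0$ for some target generator $T$.

### 3.2 Controllability

**Theorem 1.** *Let Assumption 1 hold, let $T$ be a target generator, and let $\varepsilon>0$. There are finitely many points $v_j$, durations $\tau_j>0$, and a number $\lambda_0\ge0$ with the following property. For any constant weight $\lambda>\lambda_0$, place the witness successively at each $v_j$ for time $\tau_j/\lambda$. Then the solution of (2) satisfies*

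$$\Delta(G_t,T)\le\Delta(G_0,T)+\varepsilon\ \text{ throughout},\qquad \Delta(G_t,T)\le\varepsilon\ \text{ at the end}.$$

*If $\alpha=0$, one can take $\lambda_0=0$.*

**Theorem 2.** *Under Assumption 1, for every target generator $T$ there is a schedule such that $\Delta(G_t,T)\to0$ as $t\to\infty$. In particular, some schedule makes $Q_t$ converge weakly to $P$. If $\alpha=0$, the weight can be any prescribed positive constant. If $\alpha=1$, the weights may be unbounded.*

For $\alpha=0$, the guide chooses only where model and data are compared, and for how long.

**Corollary 3.** *Under Assumption 1, let $(T_\tau)_{0\le\tau\le1}$ be a $\Delta$-continuous path of target generators, and let $\varepsilon>0$. There are a schedule and a continuous nondecreasing surjection $\tau:[t_0,t_1]\to[0,1]$ such that $\Delta(G_t,T_{\tau(t)})\le\varepsilon$ on $[t_0,t_1]$.*

*Proof idea.* By switching quickly, one witness imitates many. Repelling witnesses on a sphere create a potential well at its center, which we call a *cage*. We use a cage to trap the scout, and we push almost all other mass behind a hyperplane that leaves some data in front.

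Far in front of this hyperplane, the data dominate the bulk of the model, so $w>0$ and a witness attracts. If the scout is brought to the same place, then $w<0$ and the witness repels. Both signs are now available.

Bernstein polynomials approximate any smooth, compactly supported potential behind the hyperplane by signed Gaussians centered at distance of order $n$. Executing this combination takes $e^{O(n)}$ sign changes. Each journey of the scout disturbs the bulk by only $e^{-cn^2}$, so the total disturbance vanishes. Algorithm 1 summarizes the construction, and Sections A–D give the details.

> **Algorithm 1: Following the gradient flow of a potential $f$**
>
> 1. Trap a scout in the tail of the model and carry it far away.
> 2. Hold the cage still until it has pushed the bulk behind the hyperplane. Then park the scout.
> 3. Approximate $f$ by a sum of distant attracting and repelling pieces.
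> 4. Cycle quickly through the pieces. For an attracting piece, leave the scout parked. For a repelling piece, bring the scout there and park it again afterwards.

### 3.3 Stability Analysis

Every loss (1) is minimized at $Q=P$, and for $\alpha=1$ only there. One might expect that a poor choice of witness points could at worst delay learning. For nonparametric generators this is false.

**Corollary 4.** *Let $P$ be arbitrary.*

1. *Let $P'$ be any probability measure on $K$. Every weak neighborhood of $P$ contains an initial law from which some schedule, with weights as in Theorem 2, drives $Q_t$ weakly to $P'$.*
2. *Let $W$ be a weakly continuous function on probability measures. Suppose that $W(Q_t)$ is nonincreasing along (2) with $\alpha=0$, for every initial law and every fixed witness point. Then $W$ is constant on the probability measures on $K$.*

The stability statement of [17] concerns parametric generators and witnesses trained by gradient ascent. Corollary 4 shows that it has no analogue for nonparametric generators under arbitrary guidance. What remains true is a bound on how quickly guidance can act.

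**Proposition 5.** *Let $m_0=\mathrm{MMD}(P,Q_0)>0$ and $\delta_t^2=\int|G_t(z)-z|^2\,dQ_0(z)$. Every schedule satisfies*

$$\int_0^t(\alpha+\lambda_s)\,ds\;\ge\;\frac1{m_0}-\frac1{m_0+\delta_t^2}.$$

We call the left side the *effort*. Moving the generator by $\sqrt{m_0}$ in $L^2(Q_0)$ takes effort at least $1/(2m_0)$, whether the move is helpful or harmful. Corollary 4 and Proposition 5 are proved in Section E.

## 4 Analytical Examples

**Finite dataset.** Let $P$ be the empirical distribution of any dataset, and let $Q_0$ be any nondegenerate Gaussian. Assumption 1(a) holds. One witness point can therefore guide the model to $P$, however many modes there are and however their spacing compares with the bandwidth.

**Mixture of Gaussians.** Let $P$ be a finite mixture of nondegenerate Gaussians, and let the density of $Q_0$ be at least $ce^{-|x|}$ for some $c>0$. Since $\mu_P$ has Gaussian tails, Assumption 1(b) holds. Here $K=\mathbb R^d$. The same loss can be made to recover every component, to drop a chosen one, or to converge to an unrelated distribution.

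**Rippled Gaussian.** Let $d=1$, and let $\varphi$ be the standard normal density. Give $P$ the density $(1+\sin\omega x)\varphi(x)$. Let $Q_0$ be the standard normal mixed with a standard Laplace distribution of weight $e^{-\omega^2}$, so that Assumption 1(b) holds.

The squared MMD is $\int|\hat P-\hat Q_0|^2\varphi$, and $\int e^{-(\xi-\omega)^2}\varphi(\xi)\,d\xi=e^{-\omega^2/3}/\sqrt3$. Hence $m_0=O(e^{-\omega^2/6})$. The mean of $\sin\omega x$ is $0$ under $Q_0$, and under $P$ it tends to $1/2$ as $\omega\to\infty$. Raising it to $1/4$ forces $\delta_t\ge1/(4\omega)$. By Proposition 5, for large $\omega$ every schedule that does so needs effort at least a constant times $e^{\omega^2/6}$.

## 5 Conclusion

For a nonparametric generator whose initial law has a density and suitable tails, one Gaussian witness point can reach every distribution on the hull of the data. This supports the view of witness points as a control signal. It also shows that whoever chooses them can decide what is learned.

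Our schedules prove existence and are not meant as a practical training method. Three questions remain open: initial laws with bounded support, bounded weights in the presence of the MMD term, and generators of fixed finite width.

---

# Supplementary

## A From Many Witness Points to One

A *stage* moves all particles, during a compact time interval, by $\dot x=\nabla F_t(x)$, where

$$F_t(x)=\int k(x,y_t+\xi)\,a(d\xi).$$

Here $y_t$ is affine in $t$, and $a$ is a nonzero finite measure with compact support that is either positive or negative. The *witnesses* of the stage at time $t$ are the points of $y_t+\operatorname{supp}a$.

A *program* is a finite sequence of stages. Its flow $X_t$ does not depend on the distribution of the particles, and consists of diffeomorphisms at bounded distance from the identity. The program is *admissible from $Q$* if, at all times of each stage, the function $\mu_P-\mu_{(X_t)_\#Q}$ is nonzero and has the sign of $a$ at every witness.

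**Lemma A.1.** *Let a program be admissible from $Q_0$, and let $\delta>0$. There is a finite schedule, of the form in Theorem 1, along which each $G_t$ is uniformly within $\delta$ of some flow map of the program. The two final maps are also uniformly within $\delta$.*

*Proof.* In each stage, approximate $a$ weakly by a measure $\sum_{j=1}^Na_j\delta_{\xi_j}$ of the same sign, with $\xi_j\in\operatorname{supp}a$. Divide time into short intervals and freeze $y_t$ on each. On an interval of length $h$, apply the $N$ potentials $Na_jk(\cdot,y_t+\xi_j)$ in turn, each for time $h/N$.

The derivatives of $k$ are bounded. By Grönwall's inequality, refining $a$ and then $h$ makes the new flow as close to $X_t$ as we wish, uniformly in space and time. In the original program, $|w|$ has a positive minimum over the compact set of times and witnesses. Since $k$ is 1-Lipschitz in each argument, the new program is admissible once the approximation is fine enough.

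Each new stage has the form $dx/ds=c\nabla_xk(x,v)$, with $c\,w_s(v)$ positive and bounded away from zero. The time change $dt=c\,ds/(2w_s(v))$ turns it into (2) with $\alpha=0$ and $\lambda=1$, run for a finite time. Other values of $\lambda$ only rescale time.

If $\alpha=1$, then in the rescaled time $\lambda t$ the MMD term is a perturbation of size $O(1/\lambda)$ on a fixed interval. Grönwall's inequality in the supremum norm makes its effect arbitrarily small for large $\lambda$. ∎

## B The Cage

Let $\rho=\sqrt{d+1}$, and let $\sigma$ be the uniform probability measure on the sphere $|\xi|=\rho$. For $d=1$ this sphere has two points. Put

$$k_y=k(\cdot,y),\qquad \kappa_y=\int k(\cdot,y+\xi)\,\sigma(d\xi).$$

The *cage centered at $y$* is the potential $-\kappa_y$. As a function of $r=|x-y|$, the value $\kappa_y(x)$ is

$$\kappa(r)=e^{-(r^2+\rho^2)/2}M(\rho r),$$

where $M$ is the moment generating function of one coordinate of a uniform point on the unit sphere. The product formula for Bessel functions [5, §15.41] gives

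$$M(s)=\prod_{l\ge1}\left(1+s^2/j_l^2\right),$$

where the $j_l$ are the positive zeros of $J_{d/2-1}$. Also $\sum_l2/j_l^2=M''(0)=1/d$.

The cage moves particles radially, with outward velocity

$$V(r)=-\kappa'(r)=r\kappa(r)\Big(1-\sum_l\frac{2\rho^2}{j_l^2+\rho^2r^2}\Big).$$

The bracket starts at $1-\rho^2/d<0$, has positive derivative for $r>0$, and tends to $1$. Hence there is $r_*>0$ such that $V<0$ on $(0,r_*)$, $V>0$ on $(r_*,\infty)$, and $V'(r_*)>0$.

We can also write $V(r)=\kappa(r)\,(r-\rho\,m(\rho r))$ with $m=M'/M$. The functions $m$ and $m'$ are the mean and variance of a tilted variable in $[-1,1]$, so both are bounded by $1$. Therefore

$$(\log V)'(r)=-r+O(1)\qquad(r\to\infty). \tag{3}$$

The divergence of the cage field is $V'+(d-1)V/r$, which is positive at $r_*$. Fix $0<r_1<r_*<r_2$ such that it is positive on $[r_1,r_2]$. Put $r_0=r_1/2$, and fix $u>0$ with

$$V\le-2u\ \text{ on }[r_0,r_1],\qquad V(r_2)\ge2u.$$

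These constants depend only on $d$. A *cage stage* is a stage of one of two kinds:

- the potential $-\kappa_{y_t}$, whose center moves with speed at most $u$;
- the potential $-c(\kappa_y+uk_y)$, with $y$ fixed and $c>0$.

**Lemma B.1.** *Let $r$ denote the distance of a particle from the current center.*

1. *In a cage stage, the sets $\{r\le r_0\}$, $\{r\le r_1\}$ and $\{r\ge r_2\}$ are forward invariant. A stage of the first kind carries $\{r\le r_1\}$ into $\{r\le r_0\}$ within time $r_0/u$.*
2. *Let the cage move forever with a constant velocity of size $u$, and let the initial law have a density. Then the mass of the shell $\{r_1<r<r_2\}$ tends to zero.*

*Proof.* The motion of the center changes $\dot r$ by at most $u$. So does the term $uk_y$, since $|\nabla k|<1$. The factor $c$ only rescales time. Thus $\dot r\le-u$ on $[r_0,r_1]$ and $\dot r\ge u$ at $r_2$, which proves part 1.

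By part 1, the sets of initial points that lie in the shell at time $t$ decrease with $t$. Let $E$ be their intersection. The divergence is bounded below on the shell by some $c_0>0$, so the image of $E$ at time $t$ has volume at least $e^{c_0t}|E|$. This image lies in a shell of fixed volume, so $|E|=0$. Part 2 follows because the initial law has a density. ∎

## C Following a Prescribed Flow

Let $Q$ satisfy Assumption 1. After passing to a subsequence, $y_i/|y_i|$ converges to a unit vector $e$, which we call an *escape direction*.

If $X$ is a diffeomorphism at bounded distance from the identity, then $X_\#Q$ satisfies Assumption 1 with the same escape direction. In case (a), use the points $X(y_i)$. In case (b), cover $X(B(y_i,1))$ by a bounded number of unit balls at bounded distance from $y_i$, and take the heaviest.

A *motion in* an open half-space $H$ is a finite concatenation $\Phi_\tau$ of flows $\dot x=\nabla f(x)$ with $f\in C_c^\infty(H)$, each run for a finite time. The empty motion is allowed.

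**Proposition C.1.** *Let $Q$ satisfy Assumption 1 with escape direction $e$. Let $H=\{x\cdot e<b\}$, where $P(x\cdot e>b)>0$, and let $\Pi$ be the projection onto $\overline H$. Let $\Phi$ be a motion in $H$. Denote by $\Gamma_x$ the segment $[x,\Pi x]$ followed by the curve $\tau\mapsto\Phi_\tau(\Pi x)$.*

*For every $\delta>0$ there is a program, admissible from $Q$, with the following property. For all $x$ in a set of $Q$-measure at least $1-\delta$, the trajectory of $x$ stays within $\delta$ of $\Gamma_x$ and ends within $\delta$ of the endpoint of $\Gamma_x$.*

*Proof.* Fix a ball $B_0$ with $Q(B_0)\ge1-\delta$. We choose a capture point $y$, then an integer $n$, and finally a distance $\ell$.

**Step 1: capturing a scout.** For a distant point $y$ with $y\cdot e\ge0$, move the cage along the ray $y+ute$, $t\ge0$. Its center has norm at least $(|y|+ut)/\sqrt2$. By (3), the total distance traveled by a particle starting in any fixed ball tends to zero uniformly as $|y|\to\infty$.

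We claim that there are arbitrarily distant $y$ such that

$$s:=Q(B(y,r_0))>0$$

and this retreat is admissible on every bounded time interval.

*Case (b).* Cover $B(y_i,1)$ by a fixed number of balls of radius $r_0$ with centers in it. Let $y$ be the center of the heaviest. By Lemma B.1, the embedding of the model is always at least $se^{-(\rho+r_0)^2/2}$ at the witnesses. For large $i$ they satisfy $|v|\ge|y_i|-1-\rho$, so this lower bound exceeds $\mu_P(v)$.

*Case (a).* Take $y=y_i$, so that $s>0$. Let $\operatorname{supp}P\subset B(0,R_0)$, and fix $x_0\in\operatorname{supp}Q$ with $x_0\cdot e>R_0+4$. For large $i$, the positive mass that starts in $B(x_0,1)$ stays in $B(x_0,2)$.

For $x\in B(x_0,2)$ and $\tilde x\in\operatorname{supp}P$ we have $e\cdot(x-\tilde x)\ge2$. Moreover, $v/|v|\to e$ as $i\to\infty$, uniformly over all witnesses $v$ of the retreat. Thus, for large $i$,

$$\frac{k(x,v)}{k(\tilde x,v)}=\exp\Big(v\cdot(x-\tilde x)-\frac{|x|^2-|\tilde x|^2}{2}\Big)\ge e^{|v|-C},$$

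with $C$ independent of $i$ and $t$. Hence $w(v)<0$ for large $i$, and the claim is proved.

Fix such a $y$, so distant that the retreat moves the points of $B_0$ by much less than $\delta$, even after multiplication by a common Lipschitz constant of the maps $\Phi_\tau$. Now $s$ is fixed. Since $\mu_P$ vanishes at infinity, Lemma B.1 gives the following.

> $(*)$ A cage stage is admissible if its center stays outside a certain fixed ball and it starts with mass at least $s$ within $r_1$ of the center.

By a rigid change of coordinates, we may assume that $e=e_1$, that the ray lies on the first axis, and that for some $\beta>0$,

$$H=\{x_1<-\beta\},\qquad P(x_1>\beta)>0.$$

Write $x=(x_1,x')$. From now on, constants may depend on everything fixed so far, but not on $n$ or $\ell$.

**Step 2: approximation by distant Gaussians.** Let $f\in C_c^\infty(H)$. We construct $\theta>0$, a finite set $Y\subset\mathbb R^{d-1}$, and functions

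$$f_n=\sum_{y'\in Y}\ \sum_{\theta n\le j\le n}c_{j,y'}\,k_{(j,y')},\qquad |c_{j,y'}|\le C\,3^ne^{j^2/2}, \tag{4}$$

such that, for all large $n$, $\sup_{x_1\le0}|\nabla f_n-\nabla f|$ is below a prescribed tolerance. The constants $\theta$, $C$ and the set $Y$ depend on this tolerance.

First approximate $f$ in $C^1$ by a finite sum of products $g(x_1)\psi(x')$, with $g\in C_c^\infty((-\infty,0))$ and $\psi\in C_c^\infty(\mathbb R^{d-1})$.

The translates of the Gaussian span a dense subspace of $C_0^1(\mathbb R^{d-1})$. Indeed, a continuous functional that annihilates them is a tempered distribution whose convolution with the Gaussian is zero, so its Fourier transform vanishes. We may therefore take each $\psi$ to be $e^{-|x'-y'|^2/2}$ for some $y'$. For $d=1$ this factor is absent.

It remains to treat $g$. Put

$$\gamma(t)=g(\log t)\,e^{(\log t)^2/2},\qquad 0<t\le1.$$

This function extends smoothly to $[0,1]$ and vanishes on some interval $[0,\theta]$. Its Bernstein polynomials

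$$B_n\gamma(t)=\sum_{i=0}^n\gamma(i/n)\binom ni t^i(1-t)^{n-i}=\sum_{\theta n\le j\le n}a_jt^j$$

converge to $\gamma$ in $C^1[0,1]$, and $\sum_j|a_j|\le3^n\|\gamma\|_\infty$. Consequently,

$$e^{-x_1^2/2}B_n\gamma(e^{x_1})=\sum_ja_je^{j^2/2}\,e^{-(x_1-j)^2/2}$$

converges to $g$, together with its derivative, uniformly on $(-\infty,0]$. Taking the smallest $\theta$ among the finitely many products proves (4).

**Step 3: the working program.** Call $z_n=3ne_1$ the *parking point*. Split $f_n$ into $O(n)$ pieces as follows. A term $ck_p$ with $c>0$ is an *attracting piece*. A term $-ck_p$ with $c>0$ is written

$$-ck_p=-\frac cu(\kappa_p+uk_p)+\frac cu\kappa_p,$$

which is a *repelling piece* plus an attracting piece.

All witnesses $v$ of these pieces satisfy

$$\theta n-\rho\le v_1\le n+\rho,\qquad |v'|\le C. \tag{5}$$

A piece with index $j$ has its witnesses at distance at least $j-\rho$ from $\{x_1\le0\}$. By (4), there is $C_1>0$ such that, for large $n$,

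$$A:=\sum_{\text{pieces }F}\ \sup_{x_1\le0}\big(|\nabla F|+\|\nabla^2F\|\big)\le e^{C_1n}.$$

Choose a time step $h$, comparable to $e^{-3C_1n}$, that divides the duration of the flow of $f$. A *cycle* executes each piece once:

- For an attracting piece, apply it for time $h$. Then hold the cage at $z_n$ for time $r_0/u$.
- For a repelling piece centered at $p$, move the cage from $z_n$ to $p$ at speed $u$. Apply the piece for time $h$, and move the cage back.

Repeat the cycle until the steps $h$ add up to the duration of the flow of $f$. Doing this for each of the finitely many potentials in $\Phi$ defines the working program.

*Accuracy.* The transport and holding stages of a cycle last $O(n^2)$ in total, and their centers have first coordinate at least $\theta n$. By (3), for large $n$ they move a particle in $\{x_1\le0\}$ by at most $e^{-cn^2}$, for some $c>0$.

As long as the particle stays in this half-space, it travels at most $hA+e^{-cn^2}$ during a cycle. The cycle therefore maps it by

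$$x\mapsto x+h\nabla f_n(x)+O\big(h^2A^2+e^{-cn^2}\big)=x+h\big(\nabla f_n(x)+o(1)\big),$$

uniformly in $x$ as $n\to\infty$. This is a perturbed Euler step for the fixed Lipschitz field $\nabla f$.

The motion $\Phi$ preserves $\{x_1\le-\beta/2\}$, since it is the identity outside $H$. Choose the tolerance in Step 2 small, and then $n$ large. The discrete Grönwall inequality shows that all particles starting in $\{x_1\le-\beta/2\}$ follow $\Phi$ with any prescribed uniform accuracy. In particular they stay in $\{x_1\le0\}$, which justifies the estimates just used.

*The scout stays trapped.* The witnesses (5) are at distance at least $2n-C$ from $B(z_n,r_1)$. On that ball, an attracting piece produces a speed of at most

$$e^{n^2/2+O(n)}\,e^{-(2n-C)^2/2},$$

which tends to zero. So it keeps $B(z_n,r_0)$ inside $B(z_n,r_1)$, and the subsequent hold returns these particles to $B(z_n,r_0)$. All other stages are cage stages. By Lemma B.1, the particles starting in $B(z_n,r_0)$ are back in that ball after each piece has been executed.

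*Admissibility.* Put $\eta=e^{-(n+\rho)^2/2}$. The working program has bounded displacement. We can therefore choose $L$, depending on $n$, such that particles starting in $\{|x|\ge L\}$ always remain at distance at least $2n$ from the points (5).

We claim that, for large $n$, the working program is admissible from every law $\tilde Q$ satisfying

$$\tilde Q(B(z_n,r_0))\ge s,\qquad \tilde Q\big(B(z_n,r_0)\cup\{x_1\le-\beta/2\}\cup\{|x|\ge L\}\big)\ge1-\eta. \tag{6}$$

The cage stages, which include the repelling pieces, are admissible by $(*)$.

Let $v$ be a witness of an attracting piece. While that piece is applied, all particles from the three sets in (6) are at distance at least $v_1$ from $v$. The embedding of the model at $v$ is thus at most

$$e^{-v_1^2/2}+\eta\le2e^{-v_1^2/2}.$$

On the other hand, $P$ gives positive mass to a compact subset of $\{x_1>\beta\}$, and $v'$ is bounded. Hence

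$$\mu_P(v)\ge c\,e^{-v_1^2/2+\beta v_1}.$$

Since $v_1\ge\theta n-\rho$, we get $w(v)>0$ for large $n$. This proves the claim.

**Step 4: reaching a law that satisfies (6).** Starting from $Q$, run three stages.

1. Follow the retreat of Step 1 until the center reaches $\ell e_1$, where $\ell>3n$.
2. Hold the cage there for the time $t_\ell=\int_{r_2}^{\ell+\beta}dr/V(r)$.
3. Move it back along the axis to $z_n$ at speed $u$.

These stages are admissible by Step 1 and $(*)$. Classify the particles by their distance $r$ from the center at the end of the first stage.

Those with $r\le r_1$ have mass at least $s$. For large $\ell$ they end in $B(z_n,r_0)$.

Those with $r_1<r<r_2$ have mass at most $\eta$ for large $\ell$, by Lemma B.1.

Those with $r\ge r_2$ satisfy $|x-\ell e_1|\ge\ell+\beta$ after the second stage. This implies

$$x_1\le-\beta+\frac{|x|^2}{2\ell}. \tag{7}$$

It also implies $|x-te_1|\ge t+\beta$ for $3n\le t\le\ell$. As long as such a particle has moved by less than $\beta$ in the third stage, its speed is at most $V(t)$ when the center is at $te_1$. Its total displacement in that stage is therefore at most

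$$\frac1u\int_{3n}^\infty V(t)\,dt. \tag{8}$$

This bound is independent of $\ell$ and tends to zero as $n\to\infty$. Take $n$ so large that it is below $\min\{1,\beta/4\}$. Then take $\ell$ so large that $(L+1)^2/(2\ell)\le\beta/4$. By (7), each of these particles ends in $\{x_1\le-\beta/2\}$ or in $\{|x|\ge L\}$. Thus (6) holds.

**Step 5: the trajectories from $B_0$.** The first stage of Step 4 barely moves these particles, by the choice of $y$. So before the second stage they lie in a fixed ball.

A point $x$ of this ball is at distance $r=\ell-x_1+o(1)$ from the center, uniformly as $\ell\to\infty$. During the second stage it moves along a line with direction $-e_1+o(1)$. Its final distance from the center is at least $\bar r=\max\{r,\ell+\beta\}$.

We check that this final distance is at most $\bar r+o(1)$. For large $\ell$, (3) gives

$$t_\ell\le\frac{\ell+\beta}{V(\ell+\beta)}.$$

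For fixed $\zeta>0$, crossing the interval $[\bar r+\zeta,\bar r+2\zeta]$ takes time at least

$$\frac{\zeta}{V(\ell+\beta+\zeta)}\ge\frac{\zeta e^{\zeta\ell/2}}{V(\ell+\beta)}>t_\ell.$$

Hence the second stage moves $x$ along $[x,\Pi x]$ to $\Pi x$, up to a uniform error $o(1)$.

The third stage adds at most (8) and leaves the particle in $\{x_1\le-\beta/2\}$. The working program then follows $\Phi$ with the accuracy obtained in Step 3. Since $\Pi$ and the maps $\Phi_\tau$ are Lipschitz, the total error is below $\delta$ when $y$, the tolerance, $n$ and $\ell$ are chosen in this order. ∎

## D Proofs of Controllability

**Lemma D.1.** *Let $Q$ have a density, let $H$ be an open half-space, and let $E\subset H$ be Borel. Let $T:E\to H$ be Borel, and nondecreasing if $d=1$. For every $\delta>0$ there is a motion $\Phi$ in $H$ such that, for all $x$ in a subset of $E$ of measure at least $Q(E)-\delta$,*

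$$|\Phi_\tau(x)-T(x)|\le|x-T(x)|+\delta\ \text{ throughout},\qquad |\Phi_\tau(x)-T(x)|\le\delta\ \text{ at the end}.$$

*Proof.* By Lusin's theorem, $T$ is continuous on a compact set $E'\subset E$ with $Q(E\setminus E')<\delta/2$. Take a fine grid, shrink its cubes slightly, and keep those that meet $E'$. We obtain finitely many disjoint closed cubes $C_i\subset H$ that cover $E'$ up to mass $\delta/2$. We may assume that their diameters, and the oscillations of $T$ on the sets $C_i\cap E'$, are below $\delta/8$.

Let $x_i$ be the center of $C_i$. Choose $p_i\in H$ within $\delta/4$ of every point of $T(C_i\cap E')$, so that all the points $x_i$ and $p_i$ are distinct. If $d=1$, choose the $p_i$ in the same order as the $x_i$.

We plan to move the points $x_i$ to the points $p_i$ one at a time, each avoiding the current positions of the others. If $d\ge2$, use polygonal paths in $H$ within $\delta/4$ of the segments $[x_i,p_i]$. If $d=1$, use the segments themselves. First move the points that go right, starting with the rightmost. Then move those that go left, starting with the leftmost. In both cases the paths keep a positive distance from the other points and from $\partial H$.

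Now contract each cube into a ball around $x_i$ whose radius is much smaller than this distance and than $\delta$. For this, use a potential equal to $-|x-x_i|^2/2$ near $C_i$, cut off away from the other cubes and from $\partial H$. Then translate each small ball along each edge of its path, using a linear potential cut off outside a thin neighborhood of that edge.

All these potentials belong to $C_c^\infty(H)$. The stated bounds hold on $\bigcup_i(C_i\cap E')$, by convexity of the distance to $T(x)$. ∎

**Proof of Theorem 1.** Let $e$ be an escape direction of $Q_0$, and put $b^*=\sup_{x\in K}x\cdot e\in(-\infty,\infty]$. Then $P(x\cdot e>b)>0$ for every $b<b^*$.

Let $\delta>0$. For $b_1<b_2<b^*$, write $H_i=\{x\cdot e<b_i\}$, and let $\Pi_i$ be the projection onto $\overline{H_i}$. By dominated convergence, we can choose $b_1$ so that $T_1=\Pi_1\circ T$ satisfies $\Delta(T_1,T)\le\delta$. The map $T_1$ takes values in $H_2$, and it inherits the monotonicity of $T$ when $d=1$.

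Apply Proposition C.1 with $H_1$, the empty motion, and an accuracy smaller than both $\delta$ and $b_2-b_1$. Let $X$ be the final map of the resulting program. Every point of $[x,\Pi_1x]$ is at least as close to $T_1(x)$ as $x$ is. So, outside a set of mass $\delta$, the distance of a particle from $T_1(x)$ never exceeds its initial value by more than $\delta$, and $X(x)\in H_2$.

The law $Q'=X_\#Q_0$ satisfies Assumption 1 with escape direction $e$. Apply Lemma D.1 to $Q'$, the half-space $H_2$, and the map $T_1\circ X^{-1}$ on $E=H_2$. If $d=1$, then $X$ is increasing, so this map is nondecreasing after a null set is removed from $E$.

Apply Proposition C.1 again, to $Q'$, $H_2$ and the motion just obtained. Note that $\Pi_2$ is the identity on $H_2$.

The concatenation of the two programs is admissible from $Q_0$. Outside a set of mass $3\delta$, each particle stays within $|x-T_1(x)|+3\delta$ of $T_1(x)$ and ends within $2\delta$ of it. Lemma A.1 converts this program into a schedule, with one more error $\delta$. Taking $\delta=\varepsilon/10$ proves the theorem. ∎

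**Proof of Theorem 2.** At any finite time, $Q_t$ satisfies Assumption 1, and $T\circ G_t^{-1}$ is a target generator for $Q_t$. Theorem 1 can therefore be restarted from the current state.

In round $i$, apply it with $\varepsilon=1/i$. Then run (2) for time $1/i$ with an arbitrary witness and a weight independent of $i$. This extra interval moves the particles by $O(1/i)$ and makes the total time infinite. Throughout round $i+1$ we have $\Delta(G_t,T)=O(1/i)$. If $\alpha=0$, all weights can equal the prescribed constant.

Choosing $T$ with $T_\#Q_0=P$ gives weak convergence of $Q_t$ to $P$. ∎

**Proof of Corollary 3.** Choose $0=\tau_0<\dots<\tau_N=1$ so that the path has $\Delta$-diameter at most $\varepsilon/4$ on each subinterval. Apply Theorem 1 with accuracy $\varepsilon/4$ to $T_{\tau_0},\dots,T_{\tau_N}$ in turn.

On the leg from $T_{\tau_{i-1}}$ to $T_{\tau_i}$, the generator stays within $3\varepsilon/4$ of $T_{\tau_i}$. It therefore stays within $\varepsilon$ of every $T_\tau$ with $\tau\in[\tau_{i-1},\tau_i]$. Let $\tau(t)$ be affine on each leg. ∎

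## E Proofs for the Stability Analysis

**Proof of Corollary 4.** The laws satisfying Assumption 1 are weakly dense, so part 1 follows from Theorem 2.

For part 2, let $P'$ and $P''$ be probability measures on $K$. Theorem 2 drives any $Q_0$ satisfying Assumption 1 to $P''$, so $W(P'')\le W(Q_0)$. Letting $Q_0\to P'$ gives $W(P'')\le W(P')$. Exchanging the two measures gives equality. ∎

**Proof of Proposition 5.** Inner products and norms below are those of the RKHS. The velocity in (2) is the gradient of $2S_tw_t$, where

$$S_t=\alpha I+\lambda_t\,k_{v_t}\otimes k_{v_t},\qquad 0\preceq S_t\preceq(\alpha+\lambda_t)I.$$

Hence $\frac d{dt}\delta_t^2=4\langle S_tw_t,\xi_t\rangle$, where

$$\xi_t=\int(G_t(z)-z)\cdot\nabla_xk(G_t(z),\cdot)\,dQ_0(z).$$

The second derivative of $x\mapsto k_x$ in a unit direction has norm $\sqrt3$. Taylor's formula at $G_t(z)$ therefore gives

$$\xi_t=\mu_{Q_t}-\mu_{Q_0}+R_t=w_0+R_t-w_t,\qquad \|R_t\|\le\tfrac{\sqrt3}{2}\delta_t^2\le\delta_t^2.$$

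Every positive semidefinite $S$ satisfies $4\langle Sw,q-w\rangle\le\langle Sq,q\rangle$, since the difference of the two sides is $\langle S(q-2w),q-2w\rangle$. With $q=w_0+R_t$ we obtain

$$\frac d{dt}\big(m_0+\delta_t^2\big)\le(\alpha+\lambda_t)\big(m_0+\delta_t^2\big)^2.$$

Divide by $(m_0+\delta_t^2)^2$ and integrate, using $\delta_0=0$. ∎
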